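# Dimension Reduction Without Smoothing: A Characterization of Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines which features of a conditional distribution allow sufficient dimension reduction without nonparametric smoothing. Let $T$ be a functional that is continuous in total variation on the positive densities, and leave the link function unrestricted. Suppose that the predictor is standard normal, or that it has a positive density and satisfies the independence condition of distance-based methods. We prove that a uniformly estimable criterion identifies the $T$-central subspace if and only if $T$ is equivalent to a sequence of expectations. The same condition is necessary and sufficient for the structural dimension to be consistently estimable. In this setting, therefore, no procedure selects the dimension of the central quantile subspace consistently. For normal predictors we obtain two further results. If $T$ is curved, as quantiles and the variance are, no regular finite system of U-statistic estimating equations is Fisher consistent, even on an arbitrarily small neighborhood of a smooth model. For quantiles, we find exactly the alternatives against which a test that is valid for all links can have power, and we derive a sharp detection boundary of order $(\log n)^{-1/2}$ in the normal linear model.

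**Key words and phrases:** Central quantile subspace, Dimension selection, Fisher consistency, Martingale difference divergence, Statistical functional.

## 1. Introduction

Sufficient dimension reduction (Li 1991, Cook 1998) replaces a predictor $X\in\mathbb R^p$ by its projection $\Pi_SX$ on a subspace $S$ that retains the information about a response $Y$. The smallest $S$ with $Y\perp\!\!\!\perp X\mid\Pi_SX$ is the central subspace. Often only one feature of the conditional law matters. This leads to the central mean subspace (Cook & Li 2002), the central variance subspace (Zhu & Zhu 2009), and the central quantile subspace (Luo et al. 2014, Christou 2020). Each is a $T$-central subspace in the sense of Luo et al. (2014), that is, the smallest $S$ for which

$$T(\text{law of }Y\text{ given }X)=g(\Pi_SX) \tag{1.1}$$

with some link function $g$.

There are two kinds of estimators. The first kind estimates $g$ by local smoothing, and so needs a bandwidth and smoothness assumptions; see Kong & Xia (2014) and Luo et al. (2014). The second kind uses unconditional averages and never estimates $g$, at the price of a condition on $X$. Examples are least squares (Brillinger 1983), sliced inverse regression (Li 1991), the Fourier method (Zhu & Zeng 2006), and distance covariance (Sheng & Yin 2016). These target the conditional mean or the whole conditional law. Lee & Hilafu (2022) proposed a method of the second kind for a conditional quantile, based on the quantile martingale difference divergence (QMDD). They also proposed a wild bootstrap test for the dimension and left its consistency open.

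We ask for which $T$ such a program can succeed, with any criterion and any test. We give three answers.

1. Suppose that $T$ is continuous, that links are unrestricted, and that $X$ is standard normal or satisfies the independence condition of Lee & Hilafu (2022). A Fisher consistent criterion that needs no smoothing exists if and only if $T$ is equivalent to a sequence of expectations. The same holds for a consistent dimension test and for a consistent dimension estimator (Theorems 1 and 2).
2. Suppose that $X$ is standard normal and $T$ is curved. Then no regular finite system of estimating equations is Fisher consistent, however small a smoothness ball the link is known to lie in (Theorem 3).
3. For quantiles and standard normal $X$, we describe exactly what a test that is valid for all links can detect (Theorem 4). For the median, a subspace can be rejected only if two conditional laws with the same projection are more than $1/2$ apart in Kolmogorov distance.

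The closest earlier results concern conditional independence. Shah & Peters (2020) proved that it admits no uniformly valid test with nontrivial power. Boeken et al. (2026) and Sutherland (2026) obtained negative results for pointwise testing. That obstruction comes from the unknown law of the predictors, and valid nontrivial tests exist once this law is known (Candès et al. 2018). In our negative results the law of $X$ is known, and the obstruction comes from $T$. We borrow the device of hiding random labels in a fine partition from Shah & Peters (2020), Barber (2020), and Medarametla & Candès (2021), the last of whom studied confidence intervals for conditional medians.

Section 2 reviews the setting and QMDD. Section 3 treats general functionals, Section 4 treats quantiles, and Section 5 concludes. The proofs follow the references as supplementary material.

We write $\Pi_S$ for the orthogonal projection on $S$ and $\Pi_S^\perp=I_p-\Pi_S$. The standard normal law on $\mathbb R^p$ is $\gamma$, the standard normal distribution function is $\Phi$, and $z_u=\Phi^{-1}(u)$. The first coordinate of $x$ is $x_1$, and $(X',Y')$ is an independent copy of $(X,Y)$. The law of $n$ independent observations from $P$ is $P^n$, and $d_{\rm TV}$ is the total variation distance. Tests may be randomized, and $p\ge2$ is fixed.

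## 2. Review of the $T$-Central Subspace and QMDD

Let $Y$ take values in a standard Borel space with a $\sigma$-finite measure $\mu$; thus $Y$ may be multivariate. Let $\mathcal P$ be the set of probability densities that are positive $\mu$-almost everywhere. Throughout, a *functional* is a map $T$ from $\mathcal P$ to a metric space that is continuous in the $L^1(\mu)$ norm. Examples are the identity, the $\tau$-th quantile on $\mathbb R$ for $\tau\in(0,1)$, and the mean, variance and expectiles on $[0,1]$. We write $f\sim f'$ when $T(f)=T(f')$.

A *regression* is a law $P$ of $(X,Y)$ under which $X$ has a positive Lebesgue density and $Y$ given $X=x$ has a density $k_x\in\mathcal P$, jointly measurable in $(x,y)$.

**Definition 1.** A vector $v$ is irrelevant if, for each $t\in\mathbb R$, we have $k_{x+tv}\sim k_x$ for almost every $x$. The irrelevant vectors form a subspace. Its orthogonal complement is the $T$-central subspace $\mathcal S_T(P)$, and $d_T(P)=\dim\mathcal S_T(P)$.

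By Fubini's theorem, (1.1) holds almost surely for some $g$ if and only if $S\supseteq\mathcal S_T(P)$. The following condition is used by Sheng & Yin (2016) for the central subspace and by Lee & Hilafu (2022) for quantiles.

**Condition 1.** $\Pi_SX$ and $\Pi_S^\perp X$ are independent for $S=\mathcal S_T(P)$.

Let $\mathcal M$ be the class of regressions that satisfy Condition 1. Let $\mathcal M_0\subset\mathcal M$ be the class of all regressions with $X\sim N(0,I_p)$.

Building on Shao & Zhang (2014), Lee & Hilafu (2022) minimize a sample version of

$$G_\tau(S,P)=-\mathbb E\big[\{\mathbf 1(Y\le y_\tau)-\tau\}\{\mathbf 1(Y'\le y_\tau)-\tau\}\|\Pi_S^\perp(X-X')\|\big], \tag{2.2}$$

where $y_\tau$ is the marginal $\tau$-th quantile of $Y$. This quantity is nonnegative, and it vanishes exactly when $P(Y\le y_\tau\mid\Pi_S^\perp X)$ is constant. Their equation (3.7) asserts that, under Condition 1, it vanishes at the central quantile subspace. Heteroscedasticity can prevent this.

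**Example 1.** Let $X=(x_1,x_2)$ and $\varepsilon$ be independent and standard normal, and let $\tau\ne1/2$. Put $Y=x_1+\sigma(x_2)(\varepsilon-z_\tau)$, where $\sigma$ is positive, continuous and nonconstant. The conditional $\tau$-th quantile is $x_1$, and Condition 1 holds. However, $P(Y\le y\mid x_2)=\Phi[\{y+\sigma(x_2)z_\tau\}/\{1+\sigma^2(x_2)\}^{1/2}]$ is nonconstant for every $y$.

The next section shows that no other choice of unconditional averages repairs this.

## 3. $T$-Central Subspace

### 3.1 Functionals of Expectation Type

**Definition 2.** A functional $T$ is of *expectation type* if there are bounded measurable functions $u_1,u_2,\dots$ such that $f\sim f'$ if and only if $\int u_jf\,d\mu=\int u_jf'\,d\mu$ for all $j$.

The whole distribution is of expectation type. So are the probability of a fixed event and the mean of a bounded response.

**Proposition 1.** *A functional $T$ fails to be of expectation type if and only if there are $f_0,f_1,f_2\in\mathcal P$ with*

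$$T(f_0)=T(f_1),\qquad T\Big(\frac{f_0+f_2}2\Big)\ne T\Big(\frac{f_1+f_2}2\Big). \tag{3.3}$$

Relation (3.3) is a violation of the independence axiom of expected utility theory. Proposition 1 is a total variation version of the representation theorem of Dubra et al. (2004), and its proof follows theirs.

**Example 2.** The following functionals satisfy (3.3).

(i) *Quantiles.* Take the densities of $N(-z_\tau,1)$, $N(-2z_\tau,4)$ and $N(1-z_\tau,1)$. The first two have $\tau$-th quantile zero. The $\tau$-th quantile $q$ of $(f_0+f_2)/2$ is positive. At $q$, the distribution functions of $f_0$ and $f_1$ take the different values $\Phi(z_\tau+q)$ and $\Phi(z_\tau+q/2)$.

(ii) *The variance.* Take $f_0$ and $f_1$ with equal variances and different means, and take $f_2=f_0$.

(iii) *Expectiles with $\tau\ne1/2$.* The expectile of $f$ is the root $e$ of $\int\psi_ef=0$, where $\psi_e(y)=|\tau-\mathbf 1(y\le e)|(y-e)$. Let $f_0$ be uniform, with expectile $e_0$. Choose $f_2$ so that $(f_0+f_2)/2$ has expectile $e\ne e_0$. The functions $1,\psi_{e_0},\psi_e$ are linearly independent. Hence we can perturb $f_0$ to a density $f_1$ that keeps the first two integrals and changes the third.

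### 3.2 Estimation and Dimension Selection

**Definition 3.** Let $\mathcal C$ be a class of regressions. A *criterion* at dimension $d$ is a real function $G(S,P)$ of a $d$-dimensional subspace $S$ and of $P\in\mathcal C$. It is *Fisher consistent* if $\mathcal S_T(P)$ is the unique minimizer of $G(\cdot,P)$ whenever $d_T(P)=d$. It is *smoothing-free* if, for each $S$, there are estimators $\widehat G_n(S)$ such that

$$\sup_{P\in\mathcal C}P^n\{|\widehat G_n(S)-G(S,P)|>\epsilon\}\to0\quad\text{for every }\epsilon>0.$$

No rate of convergence and no regularity in $S$ is required. The definition covers the means of U-statistics of any degree whose kernels have uniformly bounded second moments, and continuous functions of finitely many such means. It also covers (2.2) on $\mathcal M_0$. Indeed, the kernel of (2.2) is dominated by $\|X-X'\|$, and estimating $y_\tau$ changes a fraction $O_p(n^{-1/2})$ of the indicators, uniformly in $P$.

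**Theorem 1.** *Let $T$ be a functional, let $1\le d<p$, and let $\mathcal C$ be either $\mathcal M_0$ or $\mathcal M$. The following are equivalent.*

*(a) $T$ is of expectation type.*

*(b) There is a smoothing-free, Fisher consistent criterion at dimension $d$ on $\mathcal C$.*

*(c) There are tests $\phi_n$ such that, for every $P\in\mathcal C$, $\limsup_n\mathbb E_P\phi_n<1$ if $d_T(P)\le d$, and $\mathbb E_P\phi_n\to1$ if $d_T(P)>d$.*

*(d) There are estimators $\widehat d_n$ such that $P^n\{\widehat d_n=d_T(P)\}\to1$ for every $P\in\mathcal C$.*

Statements (c) and (d) are pointwise in $P$ and allow arbitrary procedures, including those that smooth. Both directions of Theorem 1 have more explicit forms.

Suppose first that $T$ is of expectation type. Scale the functions so that $|u_j|\le1$, and put $u_0=1$ and $V=(2^{-j}u_j(Y))_{j\ge0}$. For any subspace $S$, define a random element of the complex Hilbert space $L^2(\gamma;\ell^2)$ and a criterion by

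$$\xi_S(\omega)=V\big\{e^{i\langle\omega,X\rangle}-e^{i\langle\omega,\Pi_SX+\Pi_S^\perp X'\rangle}\big\},\qquad G(S,P)=\|\mathbb E\xi_S\|^2. \tag{3.4}$$

This is a characteristic function criterion of the kind used by Zhu & Zeng (2006) and Shao & Zhang (2014). Let $\bar\xi_S$ be the average of $\xi_S$ over $N=\lfloor n/2\rfloor$ disjoint pairs of observations, and let $D_n(d)=\min_{\dim S\le d}\|\bar\xi_S\|^2$.

**Proposition 2.** *If $T$ is of expectation type, the following hold on $\mathcal M$.*

1. *The criterion (3.4) is smoothing-free and Fisher consistent at every dimension.*
2. *The test that rejects $d_T\le d$ when $D_n(d)>6/(\alpha N)$ has level $\alpha$ for every $n\ge2$. It is consistent against every alternative.*
3. *The estimator $\widehat d_n=\min\{d:D_n(d)\le N^{-1/2}\}$ is consistent.*

Suppose next that $f_0,f_1,f_2$ satisfy (3.3). Let $\mathcal M_1\subset\mathcal M_0$ consist of the regressions in which each $k_x$ is a mixture of these three densities. If the level sets of $T$ are convex, as they are for quantiles and expectiles, we also require the mixing weights to be $C^\infty$ functions of $x$.

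**Theorem 2.** *Assume (3.3).*

1. *For $1\le d<p$, no smoothing-free criterion at dimension $d$ on $\mathcal M_1$ is Fisher consistent.*
2. *Suppose that tests $\phi_n$ satisfy $\mathbb E_P\phi_n\to1$ for all $P\in\mathcal M_1$ with $d_T(P)=p$. Then $\limsup_n\mathbb E_P\phi_n=1$ for some $P\in\mathcal M_1$ with $d_T(P)\le1$.*

**Remark 1.** For quantiles, Theorem 2 shows that the bootstrap test of Lee & Hilafu (2022) cannot be both asymptotically valid and consistent under Condition 1 alone. Neither can any other test. This remains so when $X$ is standard normal and $Y$ given $X$ is a mixture of three known normal laws with $C^\infty$ weights. For the central subspace, including that of a multivariate response, Proposition 2 supplies such a test.

### 3.3 Estimating Equations with Smooth Links

The class $\mathcal M_1$ places no bound on derivatives. We now show that such bounds do not rescue moment methods.

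Let $T$ be real-valued. Take $f_*\in\mathcal P$ and linearly independent $h_1,h_2$ with $\int h_j\,d\mu=0$ and $h_j/f_*$ bounded. For $\nu\in\mathbb R^2$ near zero, put $s(\nu)=T(f_*+\nu_1h_1+\nu_2h_2)$.

**Definition 4.** $T$ is *curved* if $f_*,h_1,h_2$ can be chosen so that $s$ is $C^\infty$ near zero, $\nabla s(0)\ne0$, and $\nabla^2s(0)v\ne0$ for some $v$ orthogonal to $\nabla s(0)$.

**Example 3.** Quantiles are curved. Let $f_*$ be a normal density with $\tau$-th quantile $q$. Choose smooth, compactly supported $h_j$ whose primitives $H_j(y)=\int_{-\infty}^yh_j$ satisfy $H_1(q)\ne0$ and $H_2(q)=0\ne h_2(q)$. Then $s(0,\nu_2)=q$ and $\partial_1s(0,\nu_2)=-H_1(q)/\{f_*(q)+\nu_2h_2(q)\}$, so $v=(0,1)^\top$ works. The variance $m_2-m_1^2$ is also curved, as one sees by using the first two moments $(m_1,m_2)$ as affine coordinates.

For a curved $T$, complete $s$ to smooth local coordinates $(s,\rho)$. Write the densities in the plane as $f_{s,\rho}$, so that $T(f_{s,\rho})=s$. Here $(s,\rho)$ ranges over a sufficiently small open rectangle $R$ around the coordinates of $f_*$. Let $1\le d<p$, write $x=(z,w)\in\mathbb R^d\times\mathbb R^{p-d}$, and consider the models

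$$X\sim N(0,I_p),\qquad k_x=f_{g(z+\beta^\top w),\,\rho(x)}. \tag{3.5}$$

The matrix $\beta\in\mathbb R^{(p-d)\times d}$ parametrizes the subspace, and $\rho$ is a nuisance function.

Let $P_0$ have parameters $(0,g_0,\rho_0)$. We take $g_0$ and $\rho_0$ to be $C^\infty$ with bounded derivatives and with values jointly in a compact subset of $R$. We also take $g_0$ not to be constant along any direction. A *path* is a family $P_t$, for small $|t|$, with parameters

$$(t\dot\beta,\ g_0+t\dot g,\ \rho_0+t\dot\rho).$$

Here $\dot g$ and $\dot\rho$ are trigonometric polynomials, that is, finite linear combinations of sines and cosines of linear forms. Every Hölder ball centered at $(g_0,\rho_0)$, of any order and radius, contains an initial segment of every path.

An *estimating system* is a map $\Lambda(\eta,P)=\mathbb E_P\Psi_\eta(O_1,\dots,O_m)\in\mathbb R^r$, where the $O_j$ are independent copies of $(X,Y)$. The parameter $\eta=(\beta,\theta)\in\mathbb R^r$ may include any finite number of auxiliary parameters $\theta$, such as $y_\tau$, moments or eigenvalues.

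**Condition 2.** (C1) $\Lambda(\eta_0,P_0)=0$ for some $\eta_0=(0,\theta_0)$, and $\Psi_{\eta_0}$ is square integrable under $P_0^m$.

(C2) Along each path, $\Lambda(\eta,P_t)$ is twice continuously differentiable in $(\eta,t)$ near $(\eta_0,0)$. The matrix $J=\partial_\eta\Lambda(\eta_0,P_0)$ is invertible.

Under Condition 2, the equation $\Lambda(\eta,P_t)=0$ has a unique root $\eta(t)=(\beta(t),\theta(t))$ near $\eta_0$. Fisher consistency would mean that $\beta(t)=t\dot\beta$.

**Theorem 3.** *Let $T$ be curved. For every estimating system that satisfies Condition 2 in model (3.5), there are a path and a constant $c>0$ such that $\|\beta(t)-t\dot\beta\|\ge ct^2$ for all small $|t|$.*

**Remark 2.** Curvature cannot be dropped. Suppose that $T(f)=\int uf\,d\mu$ with $u$ bounded, $d=1$, and $\mathbb Eg_0'(z)\ne0$. By Stein's identity, the kernel $u(y)(w-\beta z)$ is then Fisher consistent, as in Brillinger (1983). For a curved $T$, the second derivative of the target has a component on the diagonal $x=x'$, which no integrable kernel reproduces. The same obstruction appears in the theory of higher order influence functions (Robins et al. 2008).

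## 4. Central Quantile Subspace

### 4.1 Testable Alternatives

In this section $T$ is the $\tau$-th quantile on $\mathbb R$, and $P\in\mathcal M_0$. Write $Q_u(x)$ and $F(t\mid x)$ for the quantile and distribution functions of $k_x$.

**Definition 5.** A subspace $S$ *separates* $P$ if, for every $v\in(0,1)$, there is a measurable function $q_v$ such that

$$Q_{\tau v}(X)\le q_v(\Pi_SX)\le Q_{\tau+(1-\tau)v}(X)\quad\text{almost surely}. \tag{4.6}$$

Let $1\le d<p$, and let $\mathcal A$ be a nonempty closed set of $d$-dimensional subspaces. The null hypothesis $H(\mathcal A)$ consists of all $P\in\mathcal M_0$ with $\mathcal S_T(P)\subseteq S$ for some $S\in\mathcal A$. If $\mathcal A$ contains all such subspaces, this is the dimension hypothesis $d_T\le d$. If $\mathcal A=\{S\}$, it states that a given reduction is sufficient.

**Theorem 4.** *Let $\alpha\in(0,1)$.*

1. *If some $S\in\mathcal A$ separates $P\in\mathcal M_0$, then for every $n$, every level $\alpha$ test of $H(\mathcal A)$ has power at most $\alpha$ at $P$.*
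2. *There is one sequence of level $\alpha$ tests of $H(\mathcal A)$ whose power tends to one at every other $P\in\mathcal M_0$.*

For the median, (4.6) says that $\sup_t|F(t\mid x)-F(t\mid x')|\le1/2$ for almost all pairs $x,x'$ with the same projection on $S$.

### 4.2 Detection Boundary

Define

$$c_\tau=\tfrac12\min_{0<v<1}\{z_{\tau+(1-\tau)v}-z_{\tau v}\}.$$

In particular, $c_{1/2}=z_{3/4}\approx0.674$.

**Example 4.** Let $Y=m(X)+\varepsilon$, with $X$ and $\varepsilon$ independent and standard normal. If $\sup m-\inf m\le2c_\tau$, then (4.6) holds for every $S$ with $q_v=\sup m+z_{\tau v}$. Thus the conditional median may depend on all $p$ directions and range over $1.34$ error standard deviations, while no level $\alpha$ test of $d_T\le1$ has power above $\alpha$ at any sample size.

**Corollary 1.** *Fix $S$ with $1\le\dim S<p$. Under $P_n$, let $Y=\theta_n^\top X+\varepsilon$, with $X$ and $\varepsilon$ independent and standard normal, and put $\delta_n=\|\Pi_S^\perp\theta_n\|$. The supremum of the power at $P_n$ over level $\alpha$ tests of $H(\{S\})$ based on $n$ observations tends to*

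$$\alpha\ \text{ if }\ \limsup_n\delta_n\sqrt{2\log n}<c_\tau,\qquad 1\ \text{ if }\ \liminf_n\delta_n\sqrt{2\log n}>c_\tau.$$

By comparison, for the null hypothesis that $S$ contains the central subspace, the same alternatives are detectable once $\delta_n\sqrt n\to\infty$. One correlates $\theta_n^\top\Pi_S^\perp X$ with the sign of $Y-\theta_n^\top\Pi_SX$.

## 5. Conclusion

Under Condition 1 and with unrestricted links, the continuous functionals that admit dimension reduction without smoothing are exactly those of expectation type. The central quantile subspace therefore differs from the subspace of $P(Y\le y\mid X)$ at a fixed threshold $y$, to which Proposition 2 applies.

The results leave room for smoothing methods under smoothness assumptions, such as that of Kong & Xia (2014). The negative parts of Theorems 1, 2 and 4 allow links with no bound on their derivatives. Theorem 3 concerns finite systems that satisfy Condition 2. Two questions remain open. One is which restrictions on the shape of the conditional law restore a smoothing-free criterion for quantiles. The other is whether (3.4) can be minimized efficiently when $p$ is large.

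## Supplementary Material

### S1. Proof of Proposition 1

By linearity, (3.3) is impossible for a functional of expectation type. Conversely, suppose that (3.3) never holds. If $f\sim f'$ and $g\sim g'$, then

$$(f+g)/2\sim(f'+g)/2\sim(f'+g')/2.$$

By iteration and continuity, the set $\{(f,f'):f\sim f'\}$ is convex. It is also symmetric, so

$$L=\{\lambda(f-f'):\lambda\ge0,\ f\sim f'\}$$

is a linear subspace of $L^1(\mu)$.

We claim that $f,f'\in\mathcal P$ and $f-f'\in L$ imply $f\sim f'$. Write $f-f'=\lambda(g-g')$ with $\lambda\ge0$ and $g\sim g'$. For $a=1/(1+\lambda)$,

$$af+(1-a)g\sim af+(1-a)g'=af'+(1-a)g.$$

By continuity there is a largest $a\in(0,1]$ with $af+(1-a)g\sim af'+(1-a)g$. Mix this relation first with $f$ and then with $f'$, in proportions $1:a$. This gives

$$\frac{2af+(1-a)g}{1+a}\sim\frac{af+af'+(1-a)g}{1+a}\sim\frac{2af'+(1-a)g}{1+a}.$$

Hence $2a/(1+a)\le a$. It follows that $a=1$, which proves the claim.

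Next we show that $L$ is closed. Let $h_n\in L$ converge to $h$ in $L^1(\mu)$. Along a subsequence, $|h_n|$ and $|h|$ are bounded by a positive integrable function $H$. Put $f=H/\int H\,d\mu$ and $c=1/(2\int H\,d\mu)$. Then $f+ch_n$ and $f+ch$ belong to $\mathcal P$. The claim gives $f+ch_n\sim f$, and continuity gives $f+ch\sim f$. Thus $h\in L$.

By the Hahn–Banach theorem, the complement of $L$ is covered by the open sets $\{h:\int uh\,d\mu\ne0\}$, where $u\in L^\infty(\mu)$ annihilates $L$. Since $L^1(\mu)$ is separable, countably many of these sets suffice. The corresponding functions $u_j$ satisfy Definition 2. ∎

### S2. Proof of Proposition 2

By uniqueness of Fourier transforms, $G(S,P)=0$ if and only if

$$\mathbb E\{u_j(Y)\mathbf 1(X\in A)\}=\mathbb E\{u_j(Y)\mathbf 1(\Pi_SX+\Pi_S^\perp X'\in A)\}$$

for all $j\ge0$ and all Borel sets $A$. For $j=0$, this says that $\Pi_SX$ and $\Pi_S^\perp X$ are independent. Given that independence, the right side equals $\mathbb E[\mathbb E\{u_j(Y)\mid\Pi_SX\}\mathbf 1(X\in A)]$. The equations for $j\ge1$ then say that every $\mathbb E\{u_j(Y)\mid X\}$ is a function of $\Pi_SX$. By Definitions 1 and 2, this is equivalent to $S\supseteq\mathcal S_T(P)$.

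Consequently, for $P\in\mathcal M$, we have $G(\mathcal S_T(P),P)=0$, and $G(S,P)>0$ whenever $S\not\supseteq\mathcal S_T(P)$. This proves Fisher consistency. Since $\|\xi_S\|^2\le16/3<6$,

$$\mathbb E\|\bar\xi_S-\mathbb E\xi_S\|^2\le6/N.$$

Therefore $\|\bar\xi_S\|^2$ is uniformly consistent for $G(S,P)$, which proves part 1.

If $d_T(P)\le d$, Markov's inequality at $S=\mathcal S_T(P)$ gives $P^n\{D_n(d)>t\}\le6/(Nt)$. This proves the level in part 2. It also shows that $P^n(\widehat d_n>d_T)\le6N^{-1/2}$.

Now let $d_T(P)>d$. The map $S\mapsto\xi_S$ is bounded and continuous on the compact space of subspaces of dimension at most $d$. The strong law in the separable Banach space of such maps gives

$$D_n(d)\to\min_{\dim S\le d}G(S,P)>0\quad\text{almost surely}.$$

The remaining assertions follow. ∎

### S3. Proofs of Theorems 1 and 2

Assume (3.3). For measurable $a,b:\mathbb R^p\to[0,1]$, put

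$$k_x^{a,b}=b(x)[\{1-a(x)\}f_0+a(x)f_1]+\{1-b(x)\}f_2.$$

We speak of the *smooth case* when $T$ has convex level sets. In that case we call $(a,b)$ *admissible* if both functions are $C^\infty$. Otherwise we call it admissible if $a$ takes only the values $0$ and $1$. In both cases, an admissible pair defines a member of $\mathcal M_1$, and $\{1-a(x)\}f_0+a(x)f_1\sim f_0$ for all $x$.

An admissible pair is *hidden* if $b$ depends only on $x_1$, and $a(x)=0$ whenever $0<b(x)<1$. For a hidden pair, $k_x^{a,b}\sim k_x^{0,b}$. Thus $T(k_x^{a,b})$ depends only on $x_1$.

A *bump on $S$* is a function $a(x)=a_0(\Pi_Sx)$ such that $(a,1/2)$ is admissible, $a_0$ has compact support in $S$, and $a_0=1$ on some ball of $S$.

**Lemma 1.** *Suppose that $T(k_x)$ depends only on $\Pi_Sx$. Suppose also that $k_x=k_x^{a,1/2}$ on $\{x_1>c\}$, where $c\ge-\infty$ and $a$ is a bump on $S$ supported in this set. Then $\mathcal S_T(P)=S$.*

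*Proof.* It suffices to show that no nonzero $v\in S$ is irrelevant. We may assume $v_1\ge0$. The set $\{a=1\}$ has positive measure. For large $t$, its translate by $tv$ lies in $\{x_1>c\}\cap\{a=0\}$. By (3.3), $T(k_x)$ takes different values on the set and on its translate. ∎

**Lemma 2.** *Let $I$ be a bounded open interval and let $(a,1/2)$ be admissible. Suppose that $P\in\mathcal M_0$ has $k_x=k_x^{a,1/2}$ on the slab $\{x_1\in I\}$. For every $n$ and $\epsilon>0$, there are finitely many hidden pairs $(a_\sigma,b_\sigma)$, each equal to $(0,1/2)$ off the slab, such that*

$$d_{\rm TV}\big(P^n,\ \operatorname{ave}_\sigma P_\sigma^n\big)\le\epsilon.$$

*Here $P_\sigma$ is obtained from $P$ by using $k_x^{a_\sigma,b_\sigma}$ on the slab. In the smooth case, the pairs also equal $(0,1/2)$ near the boundary of the slab.*

*Proof.* Divide $I$ into $K\ge n^2/\epsilon$ intervals of equal normal probability. Outside the smooth case, let $\chi_l=\tilde\chi_l$ be the indicator of the $l$-th interval. In the smooth case, take $C^\infty$ functions $\chi_l,\tilde\chi_l$ with values in $[0,1]$ and compact support in the interior of that interval. Choose them so that $\chi_l=1$ on the support of $\tilde\chi_l$, and

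$$\gamma\Big\{x:x_1\in I,\ \sum_l\tilde\chi_l(x_1)\ne1\Big\}\le\epsilon/(2n).$$

For $\sigma\in\{0,1\}^K$, put

$$a_\sigma(x)=a(x)\sum_l\tilde\chi_l(x_1),\qquad b_\sigma(x)=\frac12+\sum_l\Big(\sigma_l-\frac12\Big)\chi_l(x_1).$$

These pairs are hidden.

Let $E$ be the event that each observed predictor in the slab has $\tilde\chi_l(x_1)=1$ for some $l$, and that no two share the same $l$. Its complement has probability at most $\epsilon/2+n^2/(2K)\le\epsilon$. Draw $\sigma$ uniformly. On $E$, different observations in the slab use independent labels $\sigma_l$, and averaging over one label gives $k_x^{a,1/2}$. Hence, on $E$, the conditional law of the responses given the predictors is the same under the mixture as under $P^n$. The predictors have the same law under both. ∎

*Proof of Theorem 2, part 1.* Suppose that $G$ is smoothing-free and Fisher consistent. Choose distinct $d$-dimensional subspaces $S$ and $S'$, with the first coordinate axis contained in $S$. Let $P$ be given by $(a,1/2)$, where $a$ is a bump on $S'$. By Lemma 1, $\mathcal S_T(P)=S'$, so

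$$\Delta=G(S,P)-G(S',P)>0.$$

Choose $n$ so that, throughout $\mathcal M_1$, the difference $\widehat G_n(S)-\widehat G_n(S')$ is within $\Delta/3$ of its target with probability at least $0.9$.

Choose $c>0$ with $n\gamma(|x_1|\ge c)\le0.1$, and choose a bump $\tilde a$ on $S$ supported in $\{x_1>c\}$. Let $\tilde P\in\mathcal M_0$ agree with $P$ on $\{|x_1|<c\}$ and be given by $(\tilde a,1/2)$ elsewhere. Apply Lemma 2 to $\tilde P$, with $I=(-c,c)$ and $\epsilon=0.1$. The resulting laws $P_\sigma$ lie in $\mathcal M_1$, and

$$d_{\rm TV}(P^n,\operatorname{ave}_\sigma P_\sigma^n)\le0.2.$$

By Lemma 1, $\mathcal S_T(P_\sigma)=S$, so $G(S,P_\sigma)<G(S',P_\sigma)$. The event $\{\widehat G_n(S)-\widehat G_n(S')>\Delta/2\}$ therefore has probability at least $0.9$ under $P$ and at most $0.1$ under every $P_\sigma$. This contradicts the last display. ∎

*Proof of Theorem 2, part 2.* We use a diagonal construction of the kind familiar from Devroye (1982). We choose slabs $\{c_j<x_1<c_j+1\}$, sample sizes $n_j$, and a hidden pair on each slab. Start with $c_1=0$ and $n_0=0$.

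At stage $j$, keep the hidden pairs on the earlier slabs. On slab $j$, use $(a_j,1/2)$, where $a_j$ is a bump on $\mathbb R^p$ supported in that slab. Use $(0,1/2)$ everywhere else. This law belongs to $\mathcal M_1$, and it has $d_T=p$ by Lemma 1. Hence its rejection probability is at least $1-1/j$ for some $n_j>n_{j-1}$.

By Lemma 2, we can replace $(a_j,1/2)$ by a hidden pair so that the new law $P_j$ satisfies $\mathbb E_{P_j}\phi_{n_j}\ge1-2/j$. We then choose $c_{j+1}>c_j+2$ with $n_j\gamma(x_1>c_{j+1})\le1/j$.

Let $P$ use all the chosen hidden pairs, and $(0,1/2)$ off the slabs. A bounded set meets only finitely many slabs, so $P$ is given by a single hidden pair. Thus $P\in\mathcal M_1$ and $d_T(P)\le1$. The conditional densities of $P$ and $P_j$ differ only on $\{x_1>c_{j+1}\}$. Therefore $\mathbb E_P\phi_{n_j}\ge1-3/j$ for every $j$. ∎

*Proof of Theorem 1.* By Proposition 2, (a) implies (b) and (d). The test $\mathbf 1(\widehat d_n>d)$ shows that (d) implies (c). If (a) fails, Proposition 1 gives (3.3). Since $\mathcal M_1\subset\mathcal C$, Theorem 2 then excludes both (b) and (c). ∎

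### S4. Proof of Theorem 3

*Step 1: curvature in coordinates.* The densities $f_{s,\rho}$ lie in a plane. Each second derivative of $f_{s,\rho}$ is therefore a linear combination of $\partial_sf$ and $\partial_\rho f$. Let $\Gamma_{ss},\Gamma_{s\rho},\Gamma_{\rho\rho}$ be the coefficients of $\partial_sf$ in $\partial_s^2f,\partial_s\partial_\rho f,\partial_\rho^2f$.

Let $\nu(s,\rho)$ be the inverse coordinate map. Then $\nabla s\cdot\partial_s\nu=1$ and $\nabla s\cdot\partial_\rho\nu=0$. Differentiating these identities gives

$$\Gamma_{ij}=\nabla s\cdot\partial_i\partial_j\nu=-(\partial_i\nu)^\top\nabla^2s\,(\partial_j\nu),\qquad i,j\in\{s,\rho\}.$$

By Definition 4, $(\Gamma_{s\rho},\Gamma_{\rho\rho})\ne0$ at $f_*$. We take $R$ so small that this holds on all of $R$, that $f_*/2\le f_{s,\rho}\le2f_*$ on $R$, and that the first two derivatives of $f_{s,\rho}$ are bounded there by a multiple of $f_*$. Below, these derivatives and the $\Gamma_{ij}$ are evaluated at $(g_0(z),\rho_0(x))$.

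*Step 2: derivatives of the root.* The root $\eta(t)$ is twice continuously differentiable. If the theorem fails, Taylor's formula gives $\beta'(0)=\dot\beta$ and $\beta''(0)=0$ on every path. We derive a contradiction.

We may assume that $\Psi=\Psi_{\eta_0}$ is symmetric. Under $P_0$, put

$$\Psi_1=m\,\mathbb E(\Psi\mid O_1),\qquad\Psi_2=m(m-1)\,\mathbb E(\Psi\mid O_1,O_2),$$

with $\Psi_2=0$ if $m=1$. Let $M(t)=\Lambda(\eta_0,P_t)$, and let $\dot k,\ddot k$ be the $t$-derivatives of the conditional density at zero. For small $|t|$, the first two $t$-derivatives are bounded by a multiple of $(1+\|x\|^2)f_*(y)$. By (C1), we may differentiate under the integral sign:

$$M'(0)=\int\Psi_1\dot k,\qquad M''(0)=\int\Psi_1\ddot k+\iint\Psi_2\,\dot k\otimes\dot k.$$

The integrals are with respect to $\gamma\otimes\mu$. Implicit differentiation gives $\eta'(0)=-J^{-1}M'(0)$. When $M'(0)=0$, it also gives $\eta''(0)=-J^{-1}M''(0)$.

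*Step 3: first order.* Let $A$ be the $\beta$-component of $-J^{-1}\Psi_1$. Define

$$a(x)=\int A(x,y)\,\partial_sf(y)\,d\mu(y),\qquad b(x)=\int A(x,y)\,\partial_\rho f(y)\,d\mu(y).$$

Both functions are square integrable under $\gamma$. The identity $\beta'(0)=\dot\beta$ reads

$$\dot\beta=\int\big[a(x)\{\dot g(z)+\nabla g_0(z)^\top\dot\beta^\top w\}+b(x)\dot\rho(x)\big]\,d\gamma.$$

Paths that move only $\rho$ show that $b=0$, by uniqueness of Fourier transforms. Paths that move only $\beta$ show that $a$ is not zero almost everywhere.

*Step 4: second order.* Fix $\lambda\in\mathbb R$ and a trigonometric polynomial $h$. For $\omega>0$, take the path with

$$\dot\beta=0,\qquad\dot g=\lambda\,\xi(x_1),\qquad\dot\rho=h(x)\,\xi(x_1),\qquad\xi(x_1)=\sum_{j=1}^{r+1}c_j\cos(j\omega x_1).$$

The vector $M'(0)\in\mathbb R^r$ is linear in $(c_1,\dots,c_{r+1})$. For each $\omega$, we can therefore choose the coefficients so that $M'(0)=0$ and $\sum_jc_j^2=2$. Since $b=0$, the identity $\beta''(0)=0$ becomes

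$$0=\int\xi^2a\,(\lambda^2\Gamma_{ss}+2\lambda h\Gamma_{s\rho}+h^2\Gamma_{\rho\rho})\,d\gamma+\iint\xi(x_1)\xi(x_1')C(x,x')\,d\gamma\,d\gamma.$$

Here $C$ is obtained by integrating the $\beta$-component of $-J^{-1}\Psi_2$ against $\lambda\partial_sf+h\partial_\rho f$ in both responses. It is integrable and does not depend on $\omega$.

The function $\xi^2-1$ is a combination of $\cos(l\omega x_1)$, $1\le l\le2r+2$, with bounded coefficients. Let $\omega\to\infty$. By the Riemann–Lebesgue lemma, the double integral tends to zero, and we obtain

$$\int a\,(\lambda^2\Gamma_{ss}+2\lambda h\Gamma_{s\rho}+h^2\Gamma_{\rho\rho})\,d\gamma=0\quad\text{for all }\lambda\text{ and }h.$$

The coefficient of $\lambda$ gives $\int a\Gamma_{s\rho}h\,d\gamma=0$. Taking $\lambda=0$ and subtracting the identities for $h+1$ and $h-1$ gives $\int a\Gamma_{\rho\rho}h\,d\gamma=0$. Hence $a\Gamma_{s\rho}=a\Gamma_{\rho\rho}=0$ almost everywhere. By Step 1, $a=0$ almost everywhere, which contradicts Step 3. ∎

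### S5. Proofs of Theorem 4 and Corollary 1

For a given $S$, write $Z=\Pi_SX$, $W=\Pi_S^\perp X$ and $W'=\Pi_S^\perp X'$, and decompose $x=z+w$ accordingly.

*Proof of Theorem 4, part 1.* Let $S\in\mathcal A$ separate $P$. Fix an integer $M\ge2$ and $\epsilon\in(0,1)$. With $Q_0=-\infty$ and $Q_1=\infty$, define for $j=1,\dots,M-1$

$$A_j(x)=\big(Q_{\tau(j-1)/M}(x),\,Q_{\tau j/M}(x)\big)\cup\big(Q_{\tau+(1-\tau)j/M}(x),\,Q_{\tau+(1-\tau)(j+1)/M}(x)\big).$$

These sets are disjoint. The two intervals of $A_j(x)$ have $k_x$-probabilities $\tau/M$ and $(1-\tau)/M$. By (4.6), $q_{j/M}(z)$ lies between them for almost every $x$. Hence the positive density

$$k_x^{(j)}(y)=(1-\epsilon)M\,k_x(y)\mathbf 1\{y\in A_j(x)\}+\epsilon\,\Phi'\{y-q_{j/M}(z)+z_\tau\}$$

has $\tau$-th quantile $q_{j/M}(z)$.

The average of the $k_x^{(j)}$ is at least $(1-\epsilon)k_x$ on $\bigcup_jA_j(x)$, a set of $k_x$-probability $1-1/M$. Its total variation distance from $k_x$ is therefore at most $\epsilon+1/M$.

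Divide $S$ into $K$ cells of equal probability. Give the cells independent labels $\sigma_l$, uniform on $\{1,\dots,M-1\}$. Let $P_\sigma$ use the density $k_x^{(\sigma_l)}$ when $z$ lies in cell $l$. Every $P_\sigma$ belongs to $H(\mathcal A)$. As in Lemma 2, observations in distinct cells have independent labels, so

$$d_{\rm TV}(P^n,\operatorname{ave}_\sigma P_\sigma^n)\le n^2/K+n(\epsilon+1/M).$$

The right side can be made arbitrarily small, and part 1 follows. ∎

*Proof of Theorem 4, part 2.* Put

$$D_t(z,w,w')=\tau F(t\mid z+w)-(1-\tau)F(t\mid z+w')-\tau^2.$$

Suppose that $S\supseteq\mathcal S_T(P)$. For almost every $(z,w,w')$, the two conditional laws then share their $\tau$-th quantile. If $t$ is at most this quantile, then $F(t\mid z+w)\le\tau$. Otherwise, $F(t\mid z+w')\ge\tau$. In either case,

$$D_t(z,w,w')\le0\quad\text{for all }t. \tag{S.1}$$

For measurable $a,b:\mathbb R^p\to[0,1]$, let $\bar a(z)=\mathbb Ea(z+W)$ and $\bar b(z)=\mathbb Eb(z+W)$. These are known functions, because $X$ is standard normal. Define

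$$\zeta_S=a(X)\bar b(Z)\{\tau\mathbf 1(Y\le t)-\tau^2\}-(1-\tau)b(X)\bar a(Z)\mathbf 1(Y\le t).$$

Then $|\zeta_S|\le1$ and

$$\mathbb E\zeta_S=\mathbb E\{a(Z+W)\,b(Z+W')\,D_t(Z,W,W')\}. \tag{S.2}$$

By (S.1), this mean is nonpositive when $S\supseteq\mathcal S_T(P)$.

Now suppose that $S$ does not separate $P$. For some $v$, we have

$$\operatorname*{ess\,sup}_wQ_{\tau v}(z+w)>\operatorname*{ess\,inf}_wQ_{\tau+(1-\tau)v}(z+w)$$

on a set of $z$ of positive measure, since otherwise the left side would serve as $q_v$. Some rational $t$ lies strictly between the two sides on a set of positive measure. Let $a$ and $b$ be the indicators of $\{Q_{\tau+(1-\tau)v}<t\}$ and $\{Q_{\tau v}>t\}$. Then $a(Z+W)b(Z+W')=1$ with positive probability, and on that event

$$D_t>\tau\{\tau+(1-\tau)v\}-(1-\tau)\tau v-\tau^2=0.$$

Thus $\mathbb E\zeta_S>0$.

Fix a countable family of continuous $[0,1]$-valued functions that is $L^1(\gamma)$-dense among all measurable $[0,1]$-valued functions. By (S.2), the mean remains positive for some $a,b$ in this family. Enumerate the triples $(a,b,t)$ with $a,b$ in the family and $t$ rational. Let $\zeta_{j,S}$ be the variable for the $j$-th triple, and let $\bar\zeta_{j,S}$ be its sample mean. By dominated convergence, $\zeta_{j,S}$ and its expectation are continuous in $S$. Reject when

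$$\min_{S\in\mathcal A}\ \max_{j\le n}\Big[\bar\zeta_{j,S}-\{2\log(2^j/\alpha)/n\}^{1/2}\Big]>0.$$

Under the null hypothesis, fix $S\in\mathcal A$ containing $\mathcal S_T(P)$. Hoeffding's inequality at this $S$ bounds the rejection probability by $\sum_j\alpha2^{-j}=\alpha$.

If no member of $\mathcal A$ separates $P$, continuity and compactness give a finite $j_0$ with $\min_{S\in\mathcal A}\max_{j\le j_0}\mathbb E\zeta_{j,S}>0$. By the strong law in the space of continuous functions on $\mathcal A$, the first $j_0$ sample means converge uniformly in $S$. The power therefore tends to one. ∎

*Proof of Corollary 1.* Write $\theta_n^\top X=\theta_n^\top Z+\delta_nU$, where $U$ is a standard normal linear function of $W$.

In the first case, put $L=\sqrt{2\log n}$. In the equation for $Y$, replace $U$ by its truncation to $[-L,L]$. Since $nP(|U|>L)\to0$, the law of the sample changes by $o(1)$ in total variation. For large $n$, we have $\delta_nL\le c_\tau$. Then $S$ separates the modified regression, with $q_v(z)=\theta_n^\top z+\delta_nL+z_{\tau v}$. Theorem 4 bounds the power by $\alpha+o(1)$, and the constant test attains $\alpha$.

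In the second case, choose $\epsilon\in(0,1)$ so that $L=(1-\epsilon)\sqrt{2\log n}$ satisfies $\delta_nL\ge c_\tau+\epsilon$ for large $n$. Put $\pi_n=P(U>L)$, so that $n\pi_n\to\infty$. Let $v$ attain the minimum that defines $c_\tau$. Put $t(Z)=\theta_n^\top Z+z_{\tau v}+c_\tau$ and

$$\zeta=\mathbf 1(U<-L)[\tau\mathbf 1\{Y\le t(Z)\}-\tau^2]-(1-\tau)\mathbf 1(U>L)\mathbf 1\{Y\le t(Z)\}.$$

Inequality (S.1) holds simultaneously for all $t$, so the calculation in (S.2) gives $\mathbb E\zeta\le0$ under the null hypothesis. Under $P_n$, we have $\mathbb E\zeta\ge\kappa\pi_n$, where

$$\kappa=\tau\Phi(z_{\tau+(1-\tau)v}+\epsilon)-(1-\tau)\Phi(z_{\tau v}-\epsilon)-\tau^2>0.$$

In both situations, $\mathbb E\zeta^2\le2\pi_n$. Reject when the sample mean of $\zeta$ exceeds $\kappa\pi_n/2$. By Chebyshev's inequality, both error probabilities are at most $8/(\kappa^2n\pi_n)$, which tends to zero. ∎
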